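\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\CC}{\mathbb C}
\newcommand{\VV}{\mathbb V}
\newcommand{\A}{\mathcal A}
\newcommand{\C}{\mathcal C}
\newcommand{\E}{\mathcal E}
\newcommand{\F}{\mathcal F}
\newcommand{\sT}{\mathsf T}
\newcommand{\sO}{\mathsf O}
\newcommand{\sH}{\mathsf H}
\newcommand{\bl}{{\boldsymbol\lambda}}
\newcommand{\kc}{\kappa_{\mathcal C}}
\newcommand{\ex}{\mathbb E}
\newcommand{\Prob}{\mathrm{Prob}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\md}{md}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}

\begin{document}

\title{Shattering the joint spectrum of two commuting matrices, with applications to structured conditioning and root finding}
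\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Any square matrix can be perturbed slightly so that its eigenvalues become separated and well conditioned. We prove such a statement for pairs of commuting matrices, with perturbations that preserve commutativity. Every commuting $n\times n$ pair of norm at most one lies within $\epsilon$ of a commuting pair whose joint eigenvalues have structured condition number at most $3/\epsilon$ and are $\epsilon/n$ apart, up to a logarithmic factor. Gaussian perturbations on the commuting variety have the same effect, up to polynomial factors in $n$. They also give a Bauer--Fike bound against all other commuting pairs, with a constant $C_n\epsilon^{-3}$ whose exponent does not depend on $n$. The usual condition numbers, which govern Rayleigh quotient methods, admit no such bounds. Our main tool is a commuting pair of size $2n$ with the same joint eigenvalues, whose eigenvectors are controlled by the structured condition number. It also leads to a new method for bivariate root finding from inexact multiplication matrices.
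\end{abstract}

\section{Introduction}\label{sec:intro}

Consider a pair $\A=(A_1,A_2)$ of commuting $n\times n$ complex matrices. One unitary similarity makes both matrices triangular, and pairing the diagonal entries gives the \emph{joint eigenvalues} $\bl^{(1)},\ldots,\bl^{(n)}\in\CC^2$. In two-parameter eigenvalue problems and bivariate root finding, these have to be recovered from a noisy pair that no longer commutes.

He, Kressner, and Plestenjak \cite{HKP} do this with Rayleigh quotients formed from the eigenvectors of a random combination $A(\mu)=\mu_1A_1+\mu_2A_2$. Their first-order bound for a simple joint eigenvalue is proportional to the norm of its spectral projection $P_i$, which they adopt as its condition number. For a defective joint eigenvalue, they observe the loss of accuracy familiar from Jordan blocks. This leaves open how much of the sensitivity belongs to the problem and how much to the method. The same question is raised by the instabilities found by Graf and Townsend \cite{GT}, and by Bauer--Fike bounds for joint spectra \cite{Pryde,Elsner}, which also depend on the conditioning of the eigenvectors.

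For one matrix, extreme sensitivity is fragile. Davies \cite{Davies} conjectured, and Banks, Kulkarni, Mukherjee, and Srivastava \cite{BKMS} proved, that every contraction is within $\epsilon$ of a matrix with eigenvector condition number at most $C_n/\epsilon$. The point is that the exponent does not depend on $n$. Gaussian perturbations also separate the eigenvalues, an effect called pseudospectral shattering \cite{BGKS}; see \cite{Colbrook} for a deterministic construction. These perturbations destroy commutativity. Motzkin and Taussky \cite{MT} showed that commuting pairs are limits of diagonalizable ones, and explicit perturbations of this kind were used in \cite{GKO} to bound degeneration orders of tensors. We are not aware of a shattering theorem within the set of commuting pairs.

In terms of $\|P_i\|_2$, there can be no such theorem: in Example~\ref{ex:fat}, all diagonalizable commuting pairs within $\epsilon$ have a projection of norm at least of order $\epsilon^{1-q}$, with $q\approx\sqrt{2n}$. In this work, we show that the joint eigenvalues themselves behave much better. Let $\A_0$ be \emph{any} commuting pair of Frobenius norm at most one, and let $0<\epsilon\le1$.
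\begin{enumerate}
\item[1)] Some commuting pair within $\epsilon$ of $\A_0$ has structured condition number at most $3/\epsilon$ and eigenvalue gap at least $\epsilon/(8n\sqrt{\log(2n/\epsilon)})$ (Theorem~\ref{thm:det}). Neither exponent of $\epsilon$ can be improved uniformly in $n$.
\item[2)] Up to polynomial factors in $n$, the same holds for a typical Gaussian perturbation on the commuting variety (Theorem~\ref{thm:gauss}).
\item[3)] For a typical such perturbation $\A$, the joint eigenvalues of \emph{every} commuting pair $\A'$ are within $C_n\epsilon^{-3}\|\A'-\A\|_F$ of those of $\A$ (Theorem~\ref{thm:global}).
\item[4)] For multiplication matrices, a polynomial-time method recovers the joint eigenvalues of $\A$ with a noise amplification of order $\epsilon^{-2}$ (Corollary~\ref{cor:alg}).
\end{enumerate}

The proofs draw on several known ideas. Structured condition numbers for manifolds of matrices are studied in \cite{KKT}. The symplectic structure behind Lemma~\ref{lem:dual} is classical \cite{Mukai,Nakajima}, and multiplication operators on tangent spaces of Hilbert schemes occur in bi-Hamiltonian geometry \cite{Bielawski}. Bounded plurisubharmonic weights are a standard tool in several complex variables \cite{Catlin}, and a penalized discriminant is used in \cite{Colbrook}.

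Section~\ref{sec:prelim} introduces the structured condition number and its duality. Section~\ref{sec:lift} constructs the lifted pair and our algorithm. The main results are in Section~\ref{sec:main}, and Section~\ref{sec:roots} applies them to root finding. An integration by parts formula is proved in the appendix.

\section{Preliminaries}\label{sec:prelim}

\subsection{Basic properties of the commuting variety}

Throughout, $n\ge2$ and $m=n^2+n\le\frac32n^2$. Let $\VV$ be the space of pairs of $n\times n$ complex matrices, with $\|\A\|_F^2=\|A_1\|_F^2+\|A_2\|_F^2$. Let $\C\subset\VV$ be the set of commuting pairs, and $\C^\circ$ the open subset of $\C$ on which the $n$ joint eigenvalues are distinct. We collect the joint eigenvalues in a vector $\Lambda\in\CC^{2n}$. By the simultaneous Schur form, they depend continuously on $\A\in\C$ up to ordering, and $\|\Lambda\|_2\le\|\A\|_F$. We write
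\[
\gap(\A)=\min_{i\ne j}\|\bl^{(i)}-\bl^{(j)}\|_2,\qquad
\md(\A,\A')=\min_{\pi}\max_i\|\bl^{(i)}-\bl'^{(\pi(i))}\|_2,
\]
where $\pi$ runs over all permutations.

The set $\C$ is an irreducible algebraic variety of dimension $m$ \cite{MT,Guralnick}. Let $p(\A)$ be the discriminant of the characteristic polynomial of $A_1$. Then $\C\cap\{p\ne0\}$ is contained in $\C^\circ$, is dense in $\C$, and has full $2m$-dimensional volume. B\'ezout's inequality gives $\deg\C\le2^{n^2}$. The standard volume estimates for algebraic sets \cite{Chirka} therefore give, for every ball $B$ of radius $r$,
\begin{equation}\label{eq:vol}
\frac{\pi^mr^{2m}}{m!}\le\vol(\C\cap B)\le2^{n^2}\,\frac{\pi^mr^{2m}}{m!},
\end{equation}
where the lower bound requires the center of $B$ to lie in $\C$.

With any $\A\in\VV$ we associate the linear maps
\[
S_0Z=([Z,A_1],[Z,A_2]),\qquad S_1\E=[A_1,E_2]+[E_1,A_2],
\]
acting on matrices $Z$ and on pairs $\E=(E_1,E_2)$. For $\A\in\C$ we have $S_1S_0=0$, and we set
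\[
\sO=\operatorname{range}S_0,\qquad \sT=\ker S_1\supset\sO,\qquad \sH=\sT\cap\sO^\perp .
\]
Orthogonal projections are denoted by $\Pi$. We will also use
\[
\omega(\E,\F)=\tr(E_1F_2-E_2F_1),\qquad J\E=(-E_2^*,E_1^*).
\]
The map $J$ is antiunitary, $J^2=-I$, and $\omega(\E,\F)=\langle\F,J\E\rangle$.

\begin{lemma}\label{lem:J}
For $\A\in\C$ it holds that $\omega(\sO,\sT)=0$, $J\sH=\sH$, and
\begin{equation}\label{eq:PiH}
\Pi_\sH=\Pi_\sT-J(I-\Pi_\sT)J^{-1}.
\end{equation}
Moreover, $\dim\sH=2\dim\ker S_0$.
\end{lemma}
\begin{proof}
Cyclicity of the trace gives $\omega(S_0Z,\E)=\tr(Z\,S_1\E)$. Hence $\omega(\sO,\sT)=0$ and $\sT=(J\sO)^\perp$. It follows that $\sH=(\sO+J\sO)^\perp$ is invariant under $J$, and that $\sO=J\sT^\perp$. The latter gives \eqref{eq:PiH}. Finally, $\dim\sH=2n^2-2\dim\sO$.
\end{proof}

We call $\A\in\C$ \emph{regular} if its centralizer $\ker S_0$ has dimension $n$, so that $\dim\sH=2n$. Every pair in $\C^\circ$ is regular.

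\subsection{Structured eigenvalue condition numbers}

Let $\A\in\C^\circ$, so that $A_k=\sum_i\lambda_k^{(i)}P_i$ with spectral projections $P_i$ of rank one. Writing the equation $S_1\E=0$ in a basis of common eigenvectors shows that $\sT$ consists of the pairs
\begin{equation}\label{eq:tangent}
\E=S_0Z+\Big(\sum_ia_1^{(i)}P_i,\ \sum_ia_2^{(i)}P_i\Big).
\end{equation}
Thus $\dim\sT=m$, and $\C^\circ$ is a complex manifold with tangent space $\sT$. The first term in \eqref{eq:tangent} is an infinitesimal similarity, and the second moves the eigenvalues. Hence $\Lambda$ is locally holomorphic on $\C^\circ$, and its derivative $D:\sT\to\CC^{2n}$ has the blocks
\[
D_i\E=\big(\tr(P_iE_1),\tr(P_iE_2)\big)=\big(a_1^{(i)},a_2^{(i)}\big).
\]
As $\ker D=\sO$, the map $D$ restricts to an isomorphism $\sH\to\CC^{2n}$ of the same norm. We write $D^{-1}$ for its inverse.

\begin{definition}
The \emph{structured condition number} of $\A\in\C^\circ$ is $\kc(\A)=\|D\|_2$. That of a single joint eigenvalue $\bl^{(i)}$ is $\|D_i\|_2$.
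\end{definition}

Note that $\|D_i\|_2\le\|P_i\|_2$. To first order, $\kc$ is the best noise amplification that any method can guarantee for $\Lambda$. Indeed, two commuting pairs at distance $2\eta$ are both consistent with data at noise level $\eta$.

The next result is specific to two matrices. It says that the cost of moving one coordinate of a joint eigenvalue equals the sensitivity of the other coordinate.

\begin{lemma}\label{lem:dual}
For $\A\in\C^\circ$ and $i\ne j$,
\[
\|D^{-1}\|_2\le\|D\|_2,\qquad \|D_i-D_j\|_2^2\ge2,\qquad \|D_i-D_j\|_F^2\ge4 .
\]
\end{lemma}
\begin{proof}
Let $\omega_0(a,b)=\sum_l(a_1^{(l)}b_2^{(l)}-a_2^{(l)}b_1^{(l)})$ on $\CC^{2n}$. By \eqref{eq:tangent} and $\omega(\sO,\sT)=0$, we have $\omega(\E,\F)=\omega_0(D\E,D\F)$ on $\sT$. Since $J\sH=\sH$, every $\E\in\sH$ satisfies $\|\E\|_F=\max|\omega(\E,\F)|$, with the maximum over unit vectors $\F\in\sH$. Therefore
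\begin{equation}\label{eq:dual}
\|D^{-1}a\|_F=\max_{\F\in\sH,\ \|\F\|_F=1}|\omega_0(a,D\F)|\le\|a\|_2\|D\|_2 .
\end{equation}
Let $\ell_1,\ell_2$ be the two components of $D_i-D_j$. Choose $a$ with $a_1^{(i)}=1$, $a_1^{(j)}=-1$, and all other entries zero. The equality in \eqref{eq:dual} gives $\|D^{-1}a\|_F=\|\ell_2\|_2$, while $\ell_1(D^{-1}a)=2$. Thus $\|\ell_1\|_2\|\ell_2\|_2\ge2$, which implies the last two claims.
\end{proof}

\section{The lifted pair}\label{sec:lift}

Let $L_k\E=(A_kE_1,A_kE_2)$ for $k=1,2$. If $\A$ commutes, then $S_1L_k\E=A_kS_1\E$ and $L_kS_0Z=S_0(A_kZ)$. Hence $L_k$ preserves $\sT$ and $\sO$. The compressions
\[
N_k=\Pi_\sH L_k|_\sH,\qquad k=1,2,
\]
represent the induced maps on $\sT/\sO$, so they commute. We call $(N_1,N_2)$ the \emph{lifted pair} of $\A$.

\begin{theorem}\label{thm:lift}
For $\A\in\C^\circ$,
\[
DN_kD^{-1}=\operatorname{diag}\big(\lambda_k^{(1)}I_2,\ldots,\lambda_k^{(n)}I_2\big),\qquad \|D\|_2\|D^{-1}\|_2\le\kc(\A)^2 .
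\]
\end{theorem}
\begin{proof}
For $\E\in\sH$, we have $N_k\E-L_k\E\in\sO=\ker D$. Together with $P_iA_k=\lambda_k^{(i)}P_i$, this gives $D_iN_k\E=\lambda_k^{(i)}D_i\E$. The inequality is Lemma~\ref{lem:dual}.
\end{proof}

The lifted pair thus has the joint eigenvalues of $\A$, each twice. Its eigenvector condition number is at most $\kc(\A)^2$, no matter how large the $P_i$ are.

To extend the construction to noisy data, define $K(\A)\E=(S_1\E,S_0^*\E)$ for any $\A\in\VV$. This operator on $\VV$ is real-linear in $\A$, and $\|K(\A)\|_2\le3\|\A\|_F$. For $\A\in\C$, its kernel is $\sH$. Let $s(\A)$ be its $(2n+1)$st smallest singular value, which is positive for regular pairs.

\medskip
\noindent\textbf{Algorithm 1} (Lifted joint eigenvalue approximation)\\
\textbf{Input:} A nearly commuting pair $\widetilde\A$.\\
\textbf{Output:} Two approximations of each joint eigenvalue.
\begin{enumerate}
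\item Compute the right singular vectors $\widetilde Q$ of $K(\widetilde\A)$ for its $2n$ smallest singular values.
\item Form $\widetilde N_k=\widetilde Q^*\widetilde L_k\widetilde Q$ for $k=1,2$, where $\widetilde L_k$ is left multiplication by $\widetilde A_k$.
\item Draw $\mu$ uniformly from the unit sphere in $\CC^2$.
\item For each eigenvalue of $\widetilde N(\mu)=\mu_1\widetilde N_1+\mu_2\widetilde N_2$, counted with multiplicity, compute a unit eigenvector $v$ and return $(v^*\widetilde N_1v,\,v^*\widetilde N_2v)$.
\end{enumerate}

Lines 3 and 4 are the one-sided method of \cite{HKP}, applied to the lifted pair. With a dense singular value decomposition, the cost is $\mathcal O(n^6)$. Our analysis accounts for noise in the input but assumes exact arithmetic.

\begin{lemma}\label{lem:pert}
Let $\A\in\C$ be regular, $\widetilde\A\in\VV$, and $\eta=\|\widetilde\A-\A\|_F$. Let $\widetilde N_k$ be the compression of $\widetilde L_k$ to a subspace $\widetilde\sH$ of dimension $2n$. In suitable orthonormal bases,
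\begin{equation}\label{eq:pert1}
\|\widetilde N_k-N_k\|_2\le\eta+3\|\A\|_F\|\Pi_{\widetilde\sH}-\Pi_\sH\|_2,\qquad k=1,2.
\end{equation}
For the subspace used in Algorithm 1, this is at most $21\|\A\|_F\,\eta/s(\A)$.
\end{lemma}
\begin{proof}
Principal vectors provide orthonormal bases $Q,\widetilde Q$ with $\|\widetilde Q-Q\|_2\le\sqrt2\,\|\Pi_{\widetilde\sH}-\Pi_\sH\|_2$. Since $\|L_k\|_2\le\|\A\|_F$ and $\|\widetilde L_k-L_k\|_2\le\eta$, this gives \eqref{eq:pert1}.

By Weyl's inequality, the $2n$ smallest singular values of $K(\widetilde\A)$ are at most $3\eta$. Every unit vector $h$ in the subspace of Algorithm 1 therefore has $\|K(\A)h\|_F\le6\eta$, and so $\dist(h,\sH)\le6\eta/s(\A)$. As the dimensions agree, $\|\Pi_{\widetilde\sH}-\Pi_\sH\|_2\le6\eta/s(\A)$. It remains to use $s(\A)\le3\|\A\|_F$.
\end{proof}

The following lemma is a variant of arguments in \cite{HK,HKP}.

\begin{lemma}\label{lem:rq}
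Let $\A\in\C^\circ$ and $\|\widetilde N_k-N_k\|_2\le\beta$ for $k=1,2$. Suppose that a unit vector $\mu$ and $0<\gamma\le1$ satisfy
\begin{equation}\label{eq:goodmu}
|\mu^T(\bl^{(i)}-\bl^{(j)})|\ge\gamma\|\bl^{(i)}-\bl^{(j)}\|_2\qquad\text{for all }i,j.
\end{equation}
Then the $2n$ points of Line 4 can be matched with the joint eigenvalues of $\A$, each taken twice, with errors at most $5n\kc(\A)^2\beta/\gamma$. A uniformly distributed $\mu$ violates \eqref{eq:goodmu} with probability at most $n^2\gamma^2/2$.
\end{lemma}
\begin{proof}
Set $\kappa=\kc(\A)^2\ge1$ and $\theta_i=\mu^T\bl^{(i)}$. Let $(\theta,v)$ be an eigenpair of $\widetilde N(\mu)$ with $\|v\|_2=1$, so that $\|(N(\mu)-\theta)v\|_2\le\sqrt2\beta$. Let $\theta_j$ be closest to $\theta$. For all $i$ and $k$,
\[
|\lambda_k^{(i)}-\lambda_k^{(j)}|\le|\theta_i-\theta_j|/\gamma\le2|\theta_i-\theta|/\gamma .
\]
By Theorem~\ref{thm:lift}, it follows that $N_k-\lambda_k^{(j)}=D^{-1}GD\,(N(\mu)-\theta)$ for a diagonal matrix $G$ with $\|G\|_2\le2/\gamma$. Hence $\|(N_k-\lambda_k^{(j)})v\|_2\le2\sqrt2\,\kappa\beta/\gamma$, and the point returned for $v$ is within $6\kappa\beta/\gamma$ of $\bl^{(j)}$.

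Consider the discs of radius $\sqrt2\kappa\beta$ around the $\theta_i$. By the Bauer--Fike theorem and continuity, each component of their union contains equally many eigenvalues of $N(\mu)$ and $\widetilde N(\mu)$. We match within components. If $\theta$ is matched with $\theta_l$, then $\theta_l$ and $\theta_j$ lie in one component. By \eqref{eq:goodmu}, $\|\bl^{(l)}-\bl^{(j)}\|_2\le2\sqrt2(n-1)\kappa\beta/\gamma$. Adding the two errors proves the bound.

Finally, $|\mu^Tw|^2$ is uniform on $[0,1]$ for any unit vector $w\in\CC^2$, and a union bound gives the last claim.
\end{proof}

Combining the two lemmas with $\gamma=\sqrt\delta/n$ gives the following non-asymptotic bound.

\begin{theorem}\label{thm:alg}
Let $\A\in\C^\circ$, $\|\widetilde\A-\A\|_F\le\eta$, and $0<\delta\le1$. With probability at least $1-\delta$, Algorithm 1 returns every joint eigenvalue of $\A$ twice, with errors at most
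\[
105\,n^2\,\frac{\|\A\|_F}{s(\A)}\,\kc(\A)^2\,\frac{\eta}{\sqrt\delta}.
\]
\end{theorem}

\section{Regularization of the joint spectrum}\label{sec:main}

For a smooth real function $u$ on $\C^\circ$ and $\E\in\sT$, the \emph{Levi form} is
\[
\mathcal Lu(\E)=\partial_\zeta\partial_{\bar\zeta}\,u(\A(\zeta))\big|_{\zeta=0},
\]
where $\A(\zeta)$ is any holomorphic curve in $\C^\circ$ through the given point with $\A'(0)=\E$. The value does not depend on the curve, so the curvature of $\C$ plays no role. For a holomorphic vector function $f$ with derivative $f'$, and $\rho>0$,
\begin{equation}\label{eq:levi}
\mathcal L\|f\|_2^2(\E)=\|f'\E\|_2^2,\qquad
\mathcal L\log(\rho^2+\|f\|_2^2)(\E)\ge\frac{\rho^2\|f'\E\|_2^2}{(\rho^2+\|f\|_2^2)^2}.
\end{equation}
Moreover, $\mathcal L\log|p|=0$ where $p\ne0$.

We use two test functions: $\|\Lambda\|_2^2$, whose Levi form is $\|D\E\|_2^2$, and
\[
g_\rho=\frac{1}{\binom n2L_\rho}\sum_{i<j}\log\Big(1+\frac{\|\bl^{(i)}-\bl^{(j)}\|_2^2}{\rho^2}\Big),\qquad L_\rho=\log(1+8/\rho^2).
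\]
Both are symmetric in the eigenvalues. They are continuous on $\C$, and smooth with nonnegative Levi forms on $\C^\circ$. Since $\|\bl^{(i)}-\bl^{(j)}\|_2^2\le2\|\A\|_F^2$ and the logarithm is concave,
\begin{equation}\label{eq:gbound}
0\le g_\rho\le\max\{1,\|\A\|_F^2/4\}.
\end{equation}
By \eqref{eq:levi},
\begin{equation}\label{eq:glevi}
\|\bl^{(i)}-\bl^{(j)}\|_2\le\rho,\ i\ne j\quad\Longrightarrow\quad
\mathcal Lg_\rho(\E)\ge\frac{\|(D_i-D_j)\E\|_2^2}{2n^2L_\rho\,\rho^2}.
\end{equation}
In view of Lemma~\ref{lem:dual}, a small gap forces a large Levi form, as does a large condition number. We now show that a bounded function cannot have a large Levi form throughout a ball.

\subsection{Deterministic bounds}

\begin{lemma}\label{lem:max}
Let $\A_0\in\C$, and let $B$ be the closed ball of radius $\epsilon$ around $\A_0$. Let $u$ be continuous on $\C$ and smooth on $\C^\circ$, with $0\le u<b$ on $\C\cap B$. Then there is a point of $\C^\circ$ in the interior of $B$ at which
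\[
\mathcal Lu(\E)\le b\,\epsilon^{-2}\|\E\|_F^2\qquad\text{for all }\E\in\sT .
\]
\end{lemma}
\begin{proof}
The function $f=u-b\epsilon^{-2}\|\A-\A_0\|_F^2$ is nonnegative at $\A_0$ and negative on the compact set $\C\cap\partial B$. By density, some point of $\C\cap B$ with $p\ne0$ has a value of $f$ larger than $\max_{\C\cap\partial B}f$. For small $\tau>0$, the maximum of $f+\tau\log|p|$ over $\C\cap B$ is therefore attained at an interior point with $p\ne0$. There the Levi form of this function is nonpositive, and by \eqref{eq:levi} it equals $\mathcal Lu(\E)-b\epsilon^{-2}\|\E\|_F^2$.
\end{proof}

\begin{theorem}\label{thm:det}
Let $\A_0\in\C$ with $\|\A_0\|_F\le1$, and let $0<\epsilon\le1$. There is $\A\in\C^\circ$ such that
\[
\|\A-\A_0\|_F<\epsilon,\qquad \kc(\A)\le\frac3\epsilon,\qquad \gap(\A)>\frac{\epsilon}{8n\sqrt{\log(2n/\epsilon)}} .
\]
In particular, its lifted pair has eigenvector condition number at most $9/\epsilon^2$.
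\end{theorem}
\begin{proof}
Set $\ell=\log(2n/\epsilon)\ge\log4$ and $\rho=\epsilon/(8n\sqrt\ell)$. Then
\[
L_\rho=\log(1+128\,\ell e^{2\ell})\le\log129+3\ell\le7\ell .
\]
By \eqref{eq:gbound}, the function $u=\|\Lambda\|_2^2+g_\rho$ is at most $5$ on $\C\cap B$. We apply Lemma~\ref{lem:max} with $b=9$. Both summands of $u$ have nonnegative Levi forms, so each of these forms is bounded by $9\epsilon^{-2}\|\E\|_F^2$. For the first summand, this says $\|D\|_2\le3/\epsilon$.

If $\gap(\A)\le\rho$, then \eqref{eq:glevi} and Lemma~\ref{lem:dual} give a unit vector $\E$ with
\[
\mathcal Lg_\rho(\E)\ge\frac1{n^2L_\rho\rho^2}\ge\frac{64}{7\epsilon^2}>\frac9{\epsilon^2},
\]
a contradiction. The last claim follows from Theorem~\ref{thm:lift}.
\end{proof}

Three comments on the scope of Theorem~\ref{thm:det} are in order.
\begin{enumerate}
\item For $\A_0=0$, the bound $\|\Lambda\|_2\le\epsilon$ and a packing argument in $\CC^2$ give $\gap(\A)=\mathcal O(\epsilon n^{-3/4})$. The gap estimate is thus optimal up to the logarithm and a factor $n^{1/4}$.
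\item Let $\A_0$ consist of a scaled Jordan block and the zero matrix. For a nearby commuting pair, $A_1$ is nonderogatory and $A_2$ is a polynomial in $A_1$ with bounded coefficients. Every small perturbation of $A_1$ then extends to a commuting perturbation of comparable norm. By \cite[Lemma 3.1 and Proposition 4.1]{BKMS}, we get $\kc(\A)\ge c_n\epsilon^{-1+1/n}$ for small $\epsilon$. No exponent smaller than one works for all $n$.
\item For three or more matrices there is no gap theorem, because for large $n$ some commuting triples are not limits of triples with distinct joint eigenvalues \cite{Guralnick}.
\end{enumerate}

\subsection{Probabilistic bounds}

We now show that the regularizing perturbations are typical. Given $\A_0\in\C$ and $\epsilon>0$, a \emph{commuting Gaussian perturbation of size $\epsilon$} is a random $\A\in\C$ whose density with respect to volume on $\C$ is proportional to
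\[
e^{-t},\qquad t=\|\A-\A_0\|_F^2/\sigma^2,\qquad \sigma=\epsilon/(2\sqrt m).
\]
This is the complex Gaussian density on $\VV$, restricted to $\C$. Almost surely $\A\in\C^\circ$. Let $\Delta u$ denote the sum of $\mathcal Lu$ over an orthonormal basis of $\sT$.

\begin{lemma}\label{lem:gauss}
Let $\|\A_0\|_F\le1$ and $0<\epsilon\le1$. Then $\Prob(\|\A-\A_0\|_F\ge\epsilon)\le e^{-m/2}$. If $u$ is continuous on $\C$, smooth with nonnegative Levi form on $\C^\circ$, and $1\le u\le b(1+\|\A\|_F^2)$, then
\[
\ex\,\Delta u\le135\,b\,n^4/\epsilon^2 .
\]
\end{lemma}
\begin{proof}
Integrating \eqref{eq:vol} over the radius gives
\begin{equation}\label{eq:Z}
(\pi\sigma^2)^m\le\int_\C e^{-t}\,d\!\vol\le2^{n^2}(\pi\sigma^2)^m .
\end{equation}
We apply the upper bound with $\sqrt2\sigma$ in place of $\sigma$, and obtain $\ex\,e^{t/2}\le2^{n^2+m}\le4^m$. Jensen's inequality gives $\ex\,t\le3m$, and Markov's inequality gives $\Prob(t\ge3m+y)\le e^{-y/2}$ for $y\ge0$. The case $y=m$ is the first claim. The tail bound also yields $\ex\,t^2\le9m^2+12m+8\le12m^2$.

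Since $1+\|\A\|_F^2\le3+t/(2m)$, Lemma~\ref{lem:green} in the appendix implies
\[
\ex\,\Delta u\le\sigma^{-2}\,\ex[ut]\le\frac{4m}{\epsilon^2}\,b\,(9m+6m)\le\frac{135\,b\,n^4}{\epsilon^2}.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:gauss}
Let $\A_0\in\C$ with $\|\A_0\|_F\le1$, and let $\A$ be a commuting Gaussian perturbation of size $\epsilon\le1$. Then, for every $\rho>0$,
\[
\ex\,\kc(\A)^2\le\ex\,\|D\|_F^2\le\frac{135\,n^4}{\epsilon^2},\qquad
\Prob\big(\gap(\A)\le\rho\big)\le135\,n^6\,\frac{\rho^2}{\epsilon^2}\log\Big(1+\frac8{\rho^2}\Big).
\]
\end{theorem}
\begin{proof}
For the first bound, apply Lemma~\ref{lem:gauss} to $u=1+\|\Lambda\|_2^2$, with $b=1$ and $\Delta u=\|D\|_F^2$. For the second, take $u=1+g_\rho$, for which \eqref{eq:gbound} allows $b=2$. When $\gap(\A)\le\rho$, \eqref{eq:glevi} and Lemma~\ref{lem:dual} give $\Delta u\ge2/(n^2L_\rho\rho^2)$. Markov's inequality completes the proof.
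\end{proof}

\subsection{A global perturbation bound}

A bound on $\kc$ is only a first-order statement. Near a singularity of $\C$, other sheets of the variety may pass very close to $\A$, and noisy data cannot tell them apart. To recover the joint eigenvalues, we need to know that these sheets have nearly the same spectrum. The lifted pair reduces this question to a comparison of tangent spaces.

\begin{lemma}\label{lem:sheets}
For all $\A,\A'\in\C^\circ$, with tangent spaces $\sT,\sT'$,
\[
\md(\A,\A')\le5n^2\kc(\A)^2\big(\|\A'-\A\|_F+6\|\A\|_F\|\Pi_{\sT'}-\Pi_\sT\|_2\big).
\]
\end{lemma}
\begin{proof}
By \eqref{eq:PiH}, we have $\|\Pi_{\sH'}-\Pi_\sH\|_2\le2\|\Pi_{\sT'}-\Pi_\sT\|_2$. By \eqref{eq:pert1}, the two lifted pairs differ by at most the expression in parentheses, in suitable bases.

Condition \eqref{eq:goodmu} with $\gamma=1/n$ holds with probability at least $1/2$. We may thus choose $\mu$ that satisfies it and also separates the joint eigenvalues of $\A'$. Line 4, applied to the lifted pair of $\A'$, then returns exactly the joint eigenvalues of $\A'$, each twice. Lemma~\ref{lem:rq} matches the two doubled lists with the stated error. This matching defines a $2$-regular bipartite multigraph on the original lists, and such a graph has a perfect matching.
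\end{proof}

We need two facts from semialgebraic geometry. The first is the condition on the top stratum in a Lipschitz stratification. Such stratifications were introduced by Mostowski \cite{Mostowski}; their existence in the real setting is proved in \cite{Parusinski,NV}. The second is the standard covering estimate from \cite[Chapter 5]{YC}.

\begin{theorem}\label{thm:strat}
Let $X\subset\mathbb R^N$ be a compact semialgebraic set of dimension $e\ge1$. There are a closed semialgebraic set $Y\subset X$ with $\dim Y<e$ and constants $0<c<1<C$ with the following properties.
\begin{enumerate}
\item[1)] $X\setminus Y$ is a manifold of dimension $e$. If $x,x'\in X\setminus Y$ and $\|x-x'\|_2\le c\dist(x,Y)$, then the projections onto the tangent spaces satisfy
\[
\|\Pi_x-\Pi_{x'}\|_2\le C\|x-x'\|_2/\dist(x,Y).
\]
\item[2)] For $0<\rho\le r$, the intersection of $Y$ with any ball of radius $r$ can be covered by $C(r/\rho)^{e-1}$ balls of radius $\rho$.
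\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:global}
For each $n$ there is a constant $C_n$ with the following property. Let $\A_0\in\C$ with $\|\A_0\|_F\le1$, let $0<\epsilon,\delta\le1$, and let $\A$ be a commuting Gaussian perturbation of size $\epsilon$. With probability at least $1-\delta-e^{-m/2}$, it holds that $\|\A-\A_0\|_F<\epsilon$ and
\begin{equation}\label{eq:global}
\md(\A,\A')\le\frac{C_n}{\delta^2\epsilon^3}\,\|\A'-\A\|_F\qquad\text{for all }\A'\in\C .
\end{equation}
\end{theorem}
\begin{proof}
Apply Theorem~\ref{thm:strat} to $X=\{\A\in\C:\|\A\|_F\le4\}$, for which $e=2m$. Below, $c$ is the constant from that theorem, and $C$ denotes various constants that depend only on $n$.

Let $0<\rho\le\epsilon$. The points within $\epsilon$ of $\A_0$ and within $\rho$ of $Y$ are covered by $C(\epsilon/\rho)^{2m-1}$ balls of radius $2\rho$. By \eqref{eq:vol}, they fill a volume of at most $C\epsilon^{2m-1}\rho$ in $\C$. By \eqref{eq:Z}, the density of $\A$ is at most $C\epsilon^{-2m}$, so these points have probability at most $C\rho/\epsilon$. We choose $\rho=c_n\delta\epsilon$, with $c_n\le1$ so small that this probability is at most $\delta/2$. Together with Lemma~\ref{lem:gauss} and Theorem~\ref{thm:gauss}, we obtain
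\[
\|\A-\A_0\|_F<\epsilon,\qquad \dist(\A,Y)>\rho,\qquad \kc(\A)^2\le\frac{270\,n^4}{\delta\epsilon^2}
\]
with probability at least $1-\delta-e^{-m/2}$.

Fix such an $\A\in\C^\circ$. By density and continuity, it suffices to prove \eqref{eq:global} for $\A'\in\C^\circ$. Let $\eta=\|\A'-\A\|_F$. If $\eta\le c\rho$, then $\|\A'\|_F<3$ and $\A'\in X\setminus Y$. Theorem~\ref{thm:strat} gives $\|\Pi_{\sT'}-\Pi_\sT\|_2\le C\eta/\rho$, and Lemma~\ref{lem:sheets} yields
\[
\md(\A,\A')\le C\kc(\A)^2\eta/\rho\le C\delta^{-2}\epsilon^{-3}\eta .
\]
If $\eta>c\rho$, then $\md(\A,\A')\le\|\A\|_F+\|\A'\|_F\le4+\eta\le C\eta/\rho$, which is also sufficient.
\end{proof}

Taking $\delta=1/2$ shows that every $\A_0$ is within $\epsilon$ of a commuting pair satisfying a Bauer--Fike bound with constant $4C_n\epsilon^{-3}$. This is the analogue, for commuting pairs, of the dimension-independent exponent in Davies' conjecture.

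The theorem also covers noise that destroys commutativity. If $\|\widetilde\A-\A\|_F\le\eta$, then any commuting pair nearest to $\widetilde\A$ is within $2\eta$ of $\A$. The data therefore determine the joint eigenvalues to within $2C_n\delta^{-2}\epsilon^{-3}\eta$, for every $\eta$.

\section{Roots of polynomial systems}\label{sec:roots}

Let $\mathcal I\subset\CC[x,y]$ be an ideal whose quotient algebra has dimension $n$. The matrices of multiplication by $x$ and $y$ on the quotient commute, and their joint eigenvalues are the roots. Their centralizer is the quotient algebra itself. The pair is therefore regular, even when there are multiple roots, and Algorithm 1 applies with constants polynomial in $n$.

\begin{corollary}\label{cor:alg}
Let $\A_0\in\C$ be regular with $\|\A_0\|_F\le1$. Let $\A$ be a commuting Gaussian perturbation of size $\epsilon\le s(\A_0)/6$, and let $0<\delta\le1$. With probability at least $1-2\delta-e^{-m/2}$ over $\A$ and $\mu$, the following holds for every input with $\|\widetilde\A-\A\|_F\le\eta$: Algorithm 1 returns all joint eigenvalues of $\A$ with errors
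\[
\mathcal O\Big(\frac{n^6}{\delta^{3/2}s(\A_0)}\cdot\frac{\eta}{\epsilon^2}\Big),
\]
where the implied constant is absolute.
\end{corollary}
\begin{proof}
Note that $\epsilon\le1/2$. If $\|\A-\A_0\|_F<\epsilon$, then $\|\A\|_F\le2$ and, by Weyl's inequality, $s(\A)\ge s(\A_0)/2$. Now combine Lemma~\ref{lem:gauss} with Theorems~\ref{thm:gauss} and~\ref{thm:alg}. The event \eqref{eq:goodmu} does not depend on $\widetilde\A$.
\end{proof}

The lifted pair also describes the sensitivity of a multiple root, which we place at the origin.

\begin{theorem}\label{thm:holder}
Let $\A_0\in\C$ be regular with all joint eigenvalues zero. Let $\nu\ge1$ be the smallest integer such that its lifted pair satisfies $N(\mu)^\nu=0$ for all $\mu$. Let $r(\epsilon)$ be the maximum of $\|\Lambda\|_2$ over the commuting pairs within $\epsilon$ of $\A_0$. There are $c,C>0$ such that, for small $\epsilon$,
\[
c\,\epsilon^{2/(\nu+1)}\le r(\epsilon)\le C\epsilon^{1/\nu}.
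\]
In particular, $r(\epsilon)=\mathcal O(\epsilon)$ if and only if the lifted pair vanishes.
\end{theorem}
\begin{proof}
For $\A\in\C^\circ$ within $\epsilon$ of $\A_0$, Lemma~\ref{lem:pert} shows that the two lifted pairs differ by $\mathcal O(\epsilon)$. By Theorem~\ref{thm:lift}, $|\lambda_k^{(i)}|^\nu\le\|N_k(\A)^\nu\|_2=\mathcal O(\epsilon)$. Density gives the upper bound.

Write $r=r(\epsilon)>0$. Lemma~\ref{lem:max}, with $u=\|\Lambda\|_2^2$ and $b=2r^2$, provides $\A\in\C^\circ$ within $\epsilon$ of $\A_0$ such that $\kc(\A)^2\le2r^2/\epsilon^2$. Fix a unit vector $\mu$ with $N(\mu)^{\nu-1}\ne0$ at $\A_0$. For small $\epsilon$, the norm of this power at $\A$ is bounded below by a positive constant. By Theorem~\ref{thm:lift}, it is at most $\kc(\A)^2r^{\nu-1}\le2r^{\nu+1}/\epsilon^2$. This gives the lower bound.
\end{proof}

\begin{example}\label{ex:fat}
Let $\mathcal I$ be generated by all monomials of degree $q\ge2$, so that $n=q(q+1)/2$. Let $\A_0=(M_x,M_y)$ be the multiplication matrices in the monomial basis. The constants below depend only on $q$.

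For every unit vector $\mu$, the kernel of $\mu_1M_x+\mu_2M_y$ is the space $W$ of forms of degree $q-1$. Let $\A\in\C$ be within $\epsilon$ of $\A_0$, with a joint eigenvalue $\bl$ and a unit common eigenvector $v$. Choosing $\mu$ with $\mu^T\bl=0$ gives $\|(\mu_1M_x+\mu_2M_y)v\|_2\le\epsilon$. By compactness of the sphere, $\dist(v,W)=\mathcal O(\epsilon)$. As $M_x$ and $M_y$ vanish on $W$, we conclude that $\|\bl\|_2=\mathcal O(\epsilon)$. This has two consequences.

First, $M_x^{q-1}\ne0$, while $A_1^{q-1}=\sum_i(\lambda_1^{(i)})^{q-1}P_i$ for $\A\in\C^\circ$. For small $\epsilon$, every such $\A$ therefore satisfies
\[
\max_i\|P_i\|_2\ge c\,\epsilon^{1-q}.
\]
The same argument applies to diagonalizable pairs with repeated eigenvalues. Thus the results of Section~\ref{sec:main} cannot be obtained by bounding the eigenvectors of $\A$.

Second, the lifted pair of $\A_0$ vanishes by Theorem~\ref{thm:holder}. By Lemma~\ref{lem:pert}, Algorithm 1 finds the root with error $\mathcal O(\eta)$ for all noise of size $\eta$ and every $\mu$. For comparison, perturb $M_x$ so that it maps $x^{q-1}$ to the constant $\eta$. The characteristic polynomial of $\widetilde A(\mu)$ becomes $z^{n-q}(z^q-\eta\mu_1^q)$. Both Rayleigh quotients of \cite{HKP} return points $\widetilde\bl$ for which $\mu^T\widetilde\bl$ is the corresponding eigenvalue of $\widetilde A(\mu)$. Their error is therefore at least $|\mu_1|\eta^{1/q}$.
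\end{example}

\section{Conclusions}

The joint eigenvalues of any commuting pair become separated and well conditioned after a small commuting perturbation, with exponents that do not depend on the matrix size. This holds even when all nearby eigenvector matrices are extremely ill conditioned. In such cases, the large errors of Rayleigh quotient methods are not inherent in the data, and for multiplication matrices the lifted pair avoids them.

Several questions remain open. Our proof of Theorem~\ref{thm:global} gives no explicit value for $C_n$, and we do not know whether the exponent $3$ can be lowered to $1$. We do not provide an efficient way to compute the perturbation in Theorem~\ref{thm:det} or to sample the Gaussian model. The guarantee for Algorithm 1 deteriorates near pairs that are not regular, and we have not tested the algorithm numerically.

\appendix
\section{Integration by parts on the commuting variety}

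The following estimate uses the notation of Section~\ref{sec:main}. The issue in its proof is that $\C$ is singular and the eigenvalues branch outside $\C^\circ$.

\begin{lemma}\label{lem:green}
Let $u\ge1$ be continuous and of polynomial growth on $\C$, and smooth with nonnegative Levi form on $\C^\circ$. Then $\ex\,\Delta u\le\sigma^{-2}\,\ex[ut]$.
\end{lemma}
\begin{proof}
The induced metric on $\C^\circ$ is K\"ahler. Hence $\Delta$ is a constant multiple of the Laplace--Beltrami operator, and Green's formula applies. For $\phi=e^{-t}$, direct differentiation gives
\[
\Delta\phi=\phi\,\big(\sigma^{-4}\|\Pi_\sT(\A-\A_0)\|_F^2-m\sigma^{-2}\big)\le\sigma^{-2}t\,\phi .
\]

Let $\chi$ be smooth, convex, and nondecreasing, with $\chi(y)=0$ for $y\le-1/2$ and $\chi(y)=y$ for $y\ge1/2$. For $0<\tau\le1$, set $u_\tau=\chi(u+\tau\log|p|)$. This function vanishes in a neighborhood of $\C\cap\{p=0\}$. It is smooth on $\C^\circ$, satisfies $\Delta u_\tau\ge0$, and has polynomial growth uniformly in $\tau$.

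Let $\phi_R=\phi\cdot\psi(\|\A\|_F^2/R)$, where $\psi\ge0$ is a smooth compactly supported function equal to one near zero. The supports of $u_\tau$ and $\phi_R$ meet in a compact subset of $\C^\circ$, so
\[
\int\phi_R\,\Delta u_\tau\,d\!\vol=\int u_\tau\,\Delta\phi_R\,d\!\vol .
\]
For $R\ge1$, the function $|\Delta\phi_R|$ is bounded by $\phi$ times a fixed polynomial in $\|\A\|_F$. Such functions are integrable by \eqref{eq:vol}. Near each point with $p\ne0$, we have $u_\tau=u+\tau\log|p|$ for small $\tau$, and hence $\Delta u_\tau=\Delta u$.

Now let $R\to\infty$ and then $\tau\to0$, using Fatou's lemma on the left and dominated convergence on the right. This gives
\[
\int\phi\,\Delta u\,d\!\vol\le\int u\,\Delta\phi\,d\!\vol\le\sigma^{-2}\int ut\,\phi\,d\!\vol .
\]
Dividing by $\int\phi\,d\!\vol$ proves the claim.
\end{proof}

\end{document}
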